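# Optimal Cooperation with Varying Weights: Extremal Examples for Planar and for General Graphs

Claude

*Autonomous unpublished manuscript*

**Summary.** Preissmann and Sebő solve the Optimal Cooperation problem on $n$ vertices in $n-1$ consecutive steps, using the fact that the classes of an optimal partition only merge when weights increase. We determine what happens when real weights move along an arbitrary line segment. The optimal partition can then change $n^{\Omega(\log n)}$ times on the square lattice and $2^{\Omega(n)}$ times on the complete graph. Both examples are extremal up to the constant in the exponent. In particular, the bound $n^{O(\log n)}$ holds for all planar graphs, and more generally whenever a fixed apex graph is excluded as a minor.

We also determine how sequential the problem is. If each round may make polynomially many linear comparisons and all other computation is free, the worst case takes $\Theta(\log n)$ rounds for planar graphs and $\Theta(n/\log n)$ rounds for general graphs. The main tool is that a rough estimate of the weights determines one spanning tree of which all optimal classes are subtrees.

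## 1 Introduction

Throughout, $G=(V,E)$ is a simple connected graph with $n\ge2$ vertices and $m$ edges, and logarithms have base 2. For $A\subseteq E$, let $c(A)$ be the number of components of $(V,A)$ and let $r(A)=n-c(A)$. Given weights $w\in[0,1]^E$, the *Optimal Cooperation* problem asks for a set attaining

$$\Phi(w)=\max\{f_w(A)=c(A)+w(A):A\subseteq E\}.\tag{OC}$$

This is the minimization of the graphic submodular function $r-w$. Equivalently, one maximizes $g_w(\mathcal P)=|\mathcal P|+w(E(\mathcal P))$ over the partitions $\mathcal P$ of $V$ into connected sets, where $E(\mathcal P)$ is the set of edges inside classes.

Preissmann and Sebő (2009) solve (OC) by inserting the vertices one at a time. They show that inserting a vertex or raising a weight never forces a class to split (their Theorems 2.3 and 2.4). Their algorithms for augmentation and strength rest on this fact. It implies that at most $n-1$ changes of partition are needed while the weights increase. We study two possible improvements: following weights that vary in both directions, and replacing the long chain of steps by a short one.

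For the first, consider a segment $w_t=(1-t)w_0+tw_1$, $0\le t\le1$, in $[0,1]^E$. The function $t\mapsto\Phi(w_t)$ is convex and piecewise affine. We call its pieces *phases*, and write $N(G)$ for the largest number of phases on a segment. No solution is optimal at interior points of two different phases.

For the second, a *comparison* asks for the sign of an affine function of $w$. An algorithm with *$R$ rounds of $p$ comparisons* makes $R$ successive batches of at most $p$ comparisons and then names an optimal solution. Each batch may depend arbitrarily on $G$ and on earlier answers. Any algorithm that handles the weights only by additions, subtractions, multiplications by constants and sign tests fits this model. The time spent choosing the comparisons is not counted, so upper bounds in this model are not bounds on running time.

Earlier work on varying weights in (OC) concerns monotone changes, chiefly the ray $tw$ that defines the principal sequence of partitions. For polynomially bounded weights that sequence can now be computed in almost linear time (Chandrasekaran and Sagar 2026). We know of no earlier bounds for arbitrary segments.

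The closest results concern cuts and paths.

- Carstensen (1983a) found a parametric minimum cut problem with exponentially many phases. Mulmuley (1999) simplified it and turned numbers of phases into parallel lower bounds.
- For shortest paths the worst case is $n^{\Theta(\log n)}$ (Gusfield 1980; Carstensen 1983b; Mulmuley and Shah 2001), even in planar graphs (Gajjar and Radhakrishnan 2019).
- Polynomial bounds are known for many problems on graphs of bounded treewidth (Fernández-Baca and Slutzki 1994) and for special closure problems (Eppstein 2018).

Our examples adapt the recursions of Carstensen and of Mulmuley and Shah to (OC). The larger task is to prove that they cannot be beaten. The bound for paths does not apply, since the algorithm for (OC) solves a chain of cut problems, each depending on the previous ones, in networks that need not be planar when $G$ is. Dynamic programming over planar separators gives only $2^{O(\sqrt n\log n)}$.

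We prove the following.

1. The $L\times L$ square lattice has $N(G)\ge2^{\lfloor(\log L)/2\rfloor^2}$ (Theorem 2.4).
2. We have $N(K_n)\ge2^{\lfloor n/2\rfloor-1}$. The $L\times L\times h$ lattice with $2\le h\le L$ has $N(G)\ge2^{\Omega(\sqrt n)}$ (Theorem 2.5).
3. Let $H$ be a fixed *apex graph*, meaning that deleting some vertex makes it planar. If $G$ has no $H$ minor, then $N(G)\le n^{O(\log n)}$ (Theorem 3.6). This covers planar graphs and graphs of bounded genus.
4. Every graph has $N(G)\le3m^42^{n-1}$ (Theorem 3.7).
5. With a sufficiently large polynomial number of comparisons per round, the worst case needs $\Theta(\log n)$ rounds for planar graphs and $\Theta(n/\log n)$ rounds in general (Corollary 4.1).

Sect. 2 contains the examples and Sect. 3 the upper bounds. Sect. 4 gives the consequences for algorithms, minor-closed classes and the Potts model.

## 2 Examples

We first record two general facts, and then treat the square lattice and the complete graph.

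### 2.1 Minors and Rounds

**Lemma 2.1.** *If $G'$ is a minor of $G$, then $N(G)\ge N(G')$.*

*Proof.* Give weight 1 to the contracted edges and weight 0 to the deleted ones, including those at deleted vertices. Adding an edge of weight 1 to $A$, or removing an edge of weight 0, never decreases $f_w(A)$. So the functions $\Phi$ of the two graphs differ by a constant. □

The next lemma is an elementary case of the method of Mulmuley (1999).

**Lemma 2.2.** *If (OC) on $G$ can be solved in $R$ rounds of $p$ comparisons, then $N(G)\le(2p+1)^R$.*

*Proof.* Run the algorithm on $w_t$. The values of $t$ producing given answers form an interval, possibly a single point. Each round cuts such an interval into at most $2p+1$ intervals. On each final interval the output is constant, so $\Phi(w_t)$ is affine there. □

We will count phases as follows. Suppose that a maximum of finitely many affine functions is attained by a unique function at each of $N$ points of $(0,1)$, and that these $N$ functions are distinct. Then the maximum has at least $N$ pieces.

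The weights 0 and 1 are only a convenience. Replacing $w_t$ by $(1-2\eta)w_t+\eta$ for small $\eta>0$ loses no phase: by convexity, the slopes at the midpoints of the old phases tend to their old, distinct values as $\eta\to0$.

### 2.2 The Square Lattice

A *walk* of length $\ell$ is a sequence of integers $x=(x_0,\dots,x_\ell)$ whose *steps* $s_i=x_i-x_{i-1}$ lie in $\{0,1\}$. A function of $x$ and $t$ is *separable* if it equals $\sum_{i=0}^\ell u_i(x_i;t)$ with each $u_i$ affine in $t$. In particular, each step $s_i$ is separable.

We construct a separable function whose best walk spells out the digits of $t$ in base $B$. The use of two copies of the previous level, so that the dependence on the starting point cancels, comes from Carstensen (1983b) and Mulmuley and Shah (2001).

Fix integers $B\ge2$ and $K\ge1$, and put

$$\Lambda=\Big\{\frac{2j+1}{2B^K}:0\le j<B^K\Big\},\qquad \ell_k=(2^k-1)(B-1).$$

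For $t\in\Lambda$ and $k\le K$, the number $B^kt$ is not an integer.

**Lemma 2.3.** *Let $0\le k\le K$ and $M\ge0$. There are a separable function $U$ on walks of length $\ell_k$, numbers $\beta_i$, and step sequences $s(t)$ for $t\in\Lambda$, such that for every $t\in\Lambda$:*

*(a) for each integer $x_0\in[0,M]$, the unique walk from $x_0$ maximizing $U(\,\cdot\,;t)$ has steps $s(t)$;*

*(b) the maximum in (a) does not depend on $x_0$;*

*(c) $\sum_i\beta_is_i(t)=\lfloor B^kt\rfloor$.*

*Proof.* For $k=0$ take $U=0$. To pass from $k$ to $k+1\le K$, take $U,\beta,s$ for level $k$ with $M+\ell_k+B$ in place of $M$. The function

$$P(x)=\tfrac12\sum_i\beta_i(x_i^2-x_{i-1}^2)$$

is separable. Adding a constant $y$ to all entries of $x$ increases it by $y\sum_i\beta_is_i$.

A walk of length $\ell_{k+1}=2\ell_k+B-1$ consists of a walk $x'$ of length $\ell_k$, then steps $\sigma_1,\dots,\sigma_{B-1}$, then a walk $x''$ of length $\ell_k$. Define the separable function

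$$U^+=U(x';t)+U(x'';t)+\varepsilon\Big[P(x')-P(x'')+\sum_{q=1}^{B-1}\sigma_q\Big(B^kt-\frac qB\Big)\Big].$$

For $\varepsilon=0$, by (a) and (b), the maximizers are the walks in which $x'$ and $x''$ both have steps $s(t)$, with $\sigma$ arbitrary. There are finitely many choices of $t$, $x_0$ and the walk. So for a small $\varepsilon>0$ all maximizers still have this form.

In such a walk, $x''$ is $x'$ shifted by $|s(t)|+|\sigma|$, where $|\cdot|$ counts the ones. With $j=\lfloor B^kt\rfloor$, property (c) shows that the bracket equals

$$-j\,|s(t)|+\sum_{q=1}^{B-1}\sigma_q\Big(B^kt-j-\frac qB\Big).$$

This does not depend on $x_0$, and no coefficient of a $\sigma_q$ vanishes. The unique best choice has $\sigma_q=1$ exactly when $q<B^{k+1}t-Bj$. This proves (a) and (b), and gives $|\sigma|=\lfloor B^{k+1}t\rfloor-Bj$. For (c), use the coefficients $B\beta_i$ on $x'$, 1 on each $\sigma_q$, and 0 on $x''$. □

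**Theorem 2.4.** *For $L\ge4$, the $L\times L$ square lattice has a segment with at least $2^{\lfloor(\log L)/2\rfloor^2}$ phases. The edges of two adjacent sides have weight 1, and all other weights can be kept arbitrarily close to $1/2$.*

*Proof.* Put $\ell=L-1$ and $V=\{0,\dots,\ell\}^2$. Give weight 1 to the edges on the two axes and, as in Lemma 2.1, contract them to a vertex $o$. Every other vertex $(a,b)$ has two *parent edges*, leading to $(a-1,b)$ and $(a,b-1)$. Each remaining edge is a parent edge of exactly one vertex.

First give all these edges weight $1/2$. Let $X$ be a component of an edge set $A$, and count the edges of $A$ in $X$.

- If $o\in X$, there are at most $2(|X|-1)$. Equality means that both parent edges of every vertex of $X\setminus\{o\}$ are in $A$.
- If $o\notin X$ and $|X|\ge2$, order $X$ by increasing $a+b$. The first vertex has no parent edge in $A$ and the second has at most one. So there are fewer than $2(|X|-1)$.

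Thus $X$ contributes at most $|X|$ to $f_w(A)$. Equality holds for all components exactly when $A$ is the set $A_Y$ of parent edges of a *Young diagram* $Y$, that is, a subset of $\{1,\dots,\ell\}^2$ closed under decreasing a coordinate. These are therefore the optimal sets.

Now add $\varepsilon h_t(v)$ to the weight of one parent edge of each $v$, where $h_t(v)$ is affine in $t$. For small $\varepsilon>0$ only sets $A_Y$ can be optimal, so

$$\Phi(w_t)=\text{const}+\varepsilon\max_Yh_t(Y).$$

View $(a,b)$ as the unit cell with that upper right corner. Then $Y$ is bounded by a staircase from $(0,\ell)$ to $(\ell,0)$. For $i\le\ell$, let $x_i$ be the number of horizontal moves among its first $i$ moves. Every walk of length $\ell$ from $x_0=0$ arises in this way. For $1\le a\le i$, the cell $(a,a+\ell-i)$ lies in $Y$ exactly when $a\le x_i$.

Take $K=\lfloor(\log L)/2\rfloor$ and $B=2^K$, so that $\ell_K\le\ell$. Let $U=\sum_iu_i$ be given by Lemma 2.3 for $k=K$ and $M=0$. Put

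$$h_t(a,a+\ell-i)=u_i(a;t)-u_i(a-1;t)\qquad(1\le a\le i\le\ell_K),$$

and $h_t=0$ elsewhere. Then

$$h_t(Y)=U(x_0,\dots,x_{\ell_K};t)-\sum_iu_i(0;t).$$

The last sum is affine in $t$ and does not affect the phases. By (a) and (c), the $B^K$ points of $\Lambda$ have distinct unique best walks. Hence there are at least $B^K=2^{K^2}$ phases. □

### 2.3 Complete Graphs and Thick Lattices

Without planarity, each digit of $t$ can read all the earlier digits directly. This is the idea of the cut examples of Carstensen (1983a) and Mulmuley (1999).

**Theorem 2.5.** *For $d\ge1$ we have $N(K_{2d+2})\ge2^d$. For $2\le h\le L$, the $L\times L\times h$ lattice has $N(G)\ge2^{\Omega(L\sqrt h)}$.*

*Proof.* Let the vertices be $o,z,u_1,v_1,\dots,u_d,v_d$, and let $T$ be the spanning star with centre $o$. Give the edge $ox$ weight $1-\varepsilon a(x)$ and every other edge $xy$ weight $\varepsilon b(xy)$, where $a,b\ge0$.

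For $\varepsilon=0$ we have $f_w(A)=n-r(A)+|A\cap T|\le n$. Equality holds exactly when $ox,oy\in A$ for every $xy\in A\setminus T$. So for small $\varepsilon>0$,

$$\Phi=n+\varepsilon\max\{b(E(X))-a(X):X\subseteq V\setminus\{o\}\},$$

where $E(X)$ is the set of edges inside $X$. For a small $\lambda>0$ and $j<k$, put

$$a(u_k)=\lambda^k(1-t),\qquad a(v_k)=\lambda^kt,$$

$$b(zu_k)=b(zv_k)=\lambda^k2^{-k},\qquad b(u_kv_j)=b(v_ku_j)=\lambda^k2^{-j}.$$

All other values are 0. Since $a(z)=0$, we may assume $z\in X$. Writing $u_k,v_k$ also for the indicators of membership in $X$, the objective is

$$\sum_{k=1}^d\lambda^k\Big[u_k\Big(\sum_{j<k}2^{-j}v_j+2^{-k}-1+t\Big)+v_k\Big(\sum_{j<k}2^{-j}u_j+2^{-k}-t\Big)\Big].$$

Let $t\in(0,1)$ be an odd multiple of $2^{-d-1}$, with binary digits $\delta_1,\delta_2,\dots$. For small $\lambda$ the brackets are maximized lexicographically. Suppose that $u_j=\delta_j$ and $v_j=1-\delta_j$ for $j<k$. Then the $k$-th bracket is

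$$(u_k-v_k)\Big(t-\sum_{j<k}2^{-j}\delta_j-2^{-k}\Big),$$

whose unique maximizer is $u_k=\delta_k$, $v_k=1-\delta_k$. The $2^d$ values of $t$ thus give $2^d$ phases.

For the lattice, let $L$ be large, $q=\lfloor\sqrt{h/2}\rfloor$ and $p=\lfloor L/2\rfloor-q$. We exhibit a $K_{pq}$ minor whose branch sets are indexed by pairs $(a,i)$, with $0\le a<q$ and $0\le i<p$. Give $(a,i)$ the vertical line over the point $(x,y)=(2i+2a,\,2i)$. Reserve two adjacent layers for each ordered pair $(a,a')$, allowing $a=a'$.

- In the first layer, give each $(a,i)$ the line $y=2i+1$.
- In the second layer, give each $(a',i)$ the line $x=2i+2a'+1$.

These lines avoid all the vertical lines by parity, and each is adjacent to the vertical line of its own branch set. Every line of the first layer is adjacent to every line of the second. So we have a $K_{pq}$ minor with $pq=\Omega(L\sqrt h)$, and Lemma 2.1 applies. □

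## 3 Solution in Few Rounds

One round of comparisons reduces (OC) to a problem about the subtrees of a fixed tree. When an apex graph is excluded, that problem has a dynamic program of polynomial size, which can be evaluated in logarithmically many rounds. The last subsection treats general graphs.

### 3.1 A Common Spanning Tree

For a spanning tree $T$, a *$T$-partition* is a partition of $V$ into vertex sets of subtrees of $T$.

**Theorem 3.1.** *Let $Q\subseteq[0,1]^E$ be a box with sides of length at most $\delta=1/(3m^3)$. There is a spanning tree $T$ such that, for every $w\in Q$, the components of every optimal set form a $T$-partition.*

*Proof.* Fix $w^*\in Q$ with an optimal set $A^*$, and put

$$\Delta(A)=\Phi(w^*)-f_{w^*}(A).$$

This function is nonnegative and submodular. Hence $\Delta(A\cup B)$ and $\Delta(A\cap B)$ are both at most $\Delta(A)+\Delta(B)$.

Let $\mathcal A$ consist of the sets that are optimal for some $w\in Q$. For such $A$ and $w$, the inequality $f_w(A)\ge f_w(A^*)$ gives

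$$\Delta(A)\le(w^*-w)(A^*)-(w^*-w)(A)\le m\delta.$$

Let $\mathcal L$ be the closure of $\mathcal A$ under union and intersection. Since $|E|=m$, every member of $\mathcal L$ is a union of at most $m$ intersections, each of at most $m$ members of $\mathcal A$. So $\Delta\le m^3\delta=1/3$ on $\mathcal L$. For $A,B\in\mathcal L$ it follows that

$$r(A)+r(B)-r(A\cup B)-r(A\cap B)=\Delta(A)+\Delta(B)-\Delta(A\cup B)-\Delta(A\cap B)\le\tfrac23.$$

The left side is a nonnegative integer, so it is 0.

Take a maximal chain $C_0\subset\dots\subset C_k$ in $\mathcal L$. Extend a maximal forest of $C_0$ to one of $C_1$, and so on, and finally to a spanning tree $T$. The function $\mu(A)=r(A)-|A\cap T|$ vanishes on the chain, and on $\mathcal L$ it satisfies

$$\mu(A)+\mu(B)=\mu(A\cup B)+\mu(A\cap B).$$

Let $A\in\mathcal L$, and apply this identity to $A\cap C_i$ and $C_{i-1}$. Their union is $C_{i-1}$ or $C_i$, by maximality of the chain. So $\mu(A\cap C_i)=\mu(A\cap C_{i-1})$. As $C_0\subseteq A\subseteq C_k$, we get $\mu(A)=\mu(C_0)=0$.

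Thus $A\cap T$ is a maximal forest of $A$, and has the same components as $A$. □

For $w\in Q$, it is therefore enough to maximize $g_w$ over the $T$-partitions.

### 3.2 Decomposition into Root Paths

Root $T$ at a vertex $\rho$. Let $T_v$ be the subtree formed by $v$ and its descendants. A *root path* is the path of $T$ from some vertex to $\rho$. We say that $G$ is *$k$-covered* if, for every rooted spanning tree, it has a tree-decomposition in which each bag lies in a union of at most $k$ root paths.

The next two lemmas follow constructions that Eppstein (2000) and Dujmović, Morin and Wood (2017) use with breadth-first search trees. We have no control over the tree of Theorem 3.1, so we give proofs for arbitrary trees. Planar graphs need only the first lemma.

**Lemma 3.2.** *A connected graph of Euler genus $\gamma$ is $(2\gamma+3)$-covered.*

*Proof.* Take a cellular embedding of Euler genus $\gamma$. Add edges, allowing loops and parallel edges, until every face has at most three corners. The duals of the edges outside $T$ form a connected graph on the faces. Choose a spanning tree $T^*$ of it. By Euler's formula, exactly $\gamma$ edges are neither in $T$ nor dual to an edge of $T^*$.

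Let $W$ consist of $\rho$ and the root paths of the ends of these $\gamma$ edges. Let the bag of a face consist of $W$ and the root paths of its corners. We claim that this is a tree-decomposition indexed by $T^*$.

Every edge lies in a bag, and the vertices of $W$ lie in all bags. A vertex $v\notin W$ lies in the bags of exactly those faces that have a corner in $T_v$. The boundary of a thin neighbourhood of $T_v$ is a closed curve visiting exactly these faces. It crosses the edge from $v$ to its parent once. Every other edge it crosses is outside $T$ and has an end in $T_v$. Since $v\notin W$, such an edge is dual to an edge of $T^*$. So these faces are connected in $T^*$. □

For excluded apex graphs we use the structure theorem of Dvořák and Thomas (2014), in the form used by Dujmović et al. (2020).

**Structure theorem.** *For every apex graph $H$ there is a constant $a$ with the following property. Every graph without an $H$ minor is a spanning subgraph of a graph $G^+$ that has a tree-decomposition into parts, where adjacent parts meet in cliques of size at most $a$. The graph $J$ induced by each part has a set $Z$ of at most $a$ vertices such that $J-Z=J_0\cup J_1\cup\dots\cup J_s$, with $s\le a$, and:*

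*(i) $J_0$ is embedded in a surface of Euler genus at most $a$, avoiding the interiors of disjoint discs $D_1,\dots,D_s$;*

*(ii) $J_1,\dots,J_s$ are vertex-disjoint, and the boundary of $D_i$ meets $J_0$ exactly in $V(J_0)\cap V(J_i)$;*

*(iii) if these boundary vertices are $u_1,\dots,u_q$ in order, then $J_i$ has a path-decomposition $B_1,\dots,B_q$ with $u_j\in B_j$ and $|B_j|\le a$;*

*(iv) no vertex of $Z$ has a neighbour in $V(J_0)\setminus V(J_1\cup\dots\cup J_s)$.*

**Lemma 3.3.** *For every apex graph $H$ there is a constant $k$ such that all connected graphs without an $H$ minor are $k$-covered.*

*Proof.* Fix $T$ and $\rho$, and root the decomposition of $G^+$ at a part containing $\rho$. It suffices to decompose each $J$ into bags covered by boundedly many root paths of $T$. Indeed, a clique lies in some bag of every tree-decomposition, so the decompositions of adjacent parts can be joined at bags containing their common clique.

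Let $S$ be the intersection of $J$ with its parent part, or $S=\{\rho\}$ for the root part. The root path of a vertex $v\in V(J)\setminus S$ meets $S$. So $v$ has a nearest proper ancestor $p(v)$ in $J$. If the tree path from $v$ to $p(v)$ has inner vertices, it leaves and re-enters $J$ through one clique. Hence $vp(v)$ is always an edge of $J$.

Let $U$ be the set of vertices of $J_0$ that lie in $S$ or on a disc. By (iv), for $v\in V(J_0)\setminus U$ the edge $vp(v)$ belongs to $J_0$. These edges form a spanning forest of $J_0$ with exactly one vertex of $U$ in each component. Enlarge $J_0$ as follows.

- On each disc, join $u_j$ to $u_{j+1}$ for $j<q$.
- Inside each disc $D_i$, add a vertex $o_i$ joined to all its boundary vertices.
- Add a vertex $o$ joined to all the $o_i$ and to the vertices of $U$ on no disc.

The last step needs at most $2a$ handles, so the new graph has Euler genus at most $5a$. The forest and the edges at the new vertices form a spanning tree $T'$ rooted at $o$. Lemma 3.2 gives a decomposition with bags covered by $10a+3$ root paths of $T'$. Each such path has at most one vertex in $U$, and its old vertices lie on one root path of $T$.

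Whenever a bag contains a boundary vertex $u_j$, add $B_j$ to it, doing this only for the vertices originally in the bag. Then add $Z$ to all bags and delete the new vertices. Every edge of $J$ now lies in a bag. For $x\in V(J_i)$ with $i\ge1$, the indices $j$ with $x\in B_j$ form an interval. The corresponding $u_j$ form a path of the enlarged graph, so the bags containing $x$ form a subtree.

We have a tree-decomposition of $J$ whose bags are covered by $(10a+3)(a+1)+a$ root paths. □

### 3.3 The Algorithm

A *circuit* is an acyclic network of gates of three kinds: inputs, which are affine functions of $w$; sums of two gates; and maxima of any number of gates. A *derivation* of a gate is a tree obtained by expanding it, following both arguments of each sum and one argument of each maximum. The value of a derivation is the sum of its inputs. The value of a gate is the largest value of its derivations.

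**Lemma 3.4.** *Let $G$ be $k$-covered and let $T$ be a rooted spanning tree. There is a circuit of size $n^{O(k)}$ whose output gate has derivations corresponding to the $T$-partitions. The derivation of $\mathcal P$ has value $g_w(\mathcal P)$ and $O(n^3)$ nodes.*

*Proof.* Let $\mathcal X_x$ be the family of vertex sets of subtrees of $T_x$ that contain $x$. The best value $M_x$ of a partition of $T_x$ into subtrees satisfies

$$M_x=1+\max_{X\in\mathcal X_x}\Big(w(E(X))+\sum_{y\notin X,\ \mathrm{parent}(y)\in X}M_y\Big).\tag{1}$$

Each term in the bracket belongs to one edge of $G$, and depends only on which ends of that edge lie in $X$.

Take a rooted tree-decomposition $(W_z)$ with bags covered by $k$ root paths. We may assume that it has at most $n$ nodes. Assign each edge to one bag containing it. Call $Y$ a *trace* at $z$ if $Y=X\cap W_z$ for some $X\in\mathcal X_x$. Such an $X$ meets a root path either not at all or in a subpath with top vertex $x$. So there are at most $(n+1)^k$ traces at each node.

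For each $x$, each $z$ and each trace $Y$ at $z$, create a gate $F(x,z,Y)$ that adds:

- the terms of (1) for the edges assigned to $z$, evaluated on $Y$;
- for each child $z'$ of $z$, the maximum of $F(x,z',Y')$ over the traces $Y'$ that agree with $Y$ on $W_z\cap W_{z'}$.

Let $M_x$ be 1 plus the maximum of these gates at the root node. The gates for $x$ use $M_y$ only for proper descendants $y$ of $x$, so the circuit is acyclic. Its size is $n^{O(k)}$.

A derivation of $M_x$ chooses compatible traces, and these glue to a set $X$. Membership in $\mathcal X_x$ means that $x\in X\subseteq V(T_x)$ and that the parent of every vertex of $X\setminus\{x\}$ is in $X$. These are conditions on single vertices and single edges, so they hold because they hold in each bag. Conversely, every $X\in\mathcal X_x$ supplies compatible traces.

By induction, the derivations of $M_\rho$ correspond to the $T$-partitions and have the stated values. Each of the at most $n$ classes accounts for $O(n+m)$ nodes. □

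The next lemma is the balancing argument of Valiant et al. (1983), expressed in rounds.

**Lemma 3.5.** *Suppose that a circuit has size $s$ and that all derivations of its output have at most $D$ nodes. Then a best derivation can be found in $\lfloor\log D\rfloor+1$ rounds of $s^{O(1)}$ comparisons.*

*Proof.* A *fragment* is a derivation of any gate in which at most one node, the *hole*, is left unexpanded and contributes 0. Its *type* records its top gate and the gate at its hole, if any. Its *size* is the number of nodes other than the hole.

A fragment of size $q\ge1$ can be assembled from at most two nodes and five fragments of size at most $q/2$. If there is no hole, remove the lowest node whose subtree has size greater than $q/2$. The part above it and its at most two child subtrees are then small enough. If there is a hole, remove the lowest such node on the path to the hole. Only a child subtree without a hole can now be too large, and we split it by the first rule.

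The algorithm stores at most one fragment of each type, starting with the bare holes. In each round it forms all assemblies of at most two nodes and five stored fragments. There are $s^{O(1)}$ of them, and their values are known affine functions of $w$. For each type it compares all the candidates pairwise, including the stored one, and keeps a best one.

By induction, after $j$ rounds the stored fragment of each type is at least as good as every fragment of that type of size less than $2^j$. □

**Rounds algorithm**

INPUT: A $k$-covered graph $G$, and access to $w\in[0,1]^E$ by comparisons.

OUTPUT: An optimal partition for (OC).

1. In one round, compare every $w(e)$ with all multiples of $1/(3m^3)$ in $[0,1]$. This locates $w$ in a box $Q$.
2. Take the tree $T$ of Theorem 3.1 for $Q$, and build the circuit of Lemma 3.4.
3. Find a best derivation by Lemma 3.5, and return its partition.

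END.

**Theorem 3.6.** *For every apex graph $H$ there is a constant $C$ such that, if $G$ has no $H$ minor, then (OC) can be solved in $C\log n$ rounds of $n^C$ comparisons. In particular $N(G)\le n^{O(\log n)}$, with a constant depending only on $H$.*

*Proof.* By Lemma 3.3 the algorithm applies with a constant $k$. It returns a best $T$-partition, which is optimal by Theorem 3.1. Lemmas 3.4 and 3.5 bound the rounds and comparisons, and Lemma 2.2 bounds $N(G)$. □

### 3.4 General Graphs

Theorem 3.1 leaves only $2^{n-1}$ candidates among all the partitions of $V$. To select a best one we use the inference method of Kane, Lovett and Moran (2019), and we include the short proof needed here. We also use the standard fact that $p$ affine functions on $\mathbb R^d$ have at most $(2p+1)^d$ sign patterns.

**Theorem 3.7.** *Every graph satisfies $N(G)\le3m^42^{n-1}$. Moreover, (OC) can be solved in $\lceil n/\log n\rceil+2$ rounds of $n^{O(1)}$ comparisons.*

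*Proof.* The grid of Step 1 cuts a segment into at most $3m^4$ intervals, each inside a box. On each of them, $\Phi$ is a maximum of $2^{n-1}$ affine functions. This proves the first claim.

For the second, perform Step 1, and let $\mathcal C$ be the set of functions $w\mapsto g_w(\mathcal P)$ for the $T$-partitions $\mathcal P$. We show that one round replaces any such set of candidates by a subset of size at most $|\mathcal C|/n+1$ with the same maximum at $w$. After $\lceil n/\log n\rceil$ such rounds at most two candidates remain, and one more round finishes.

Say that $g\in\mathcal C$ is *dominated* by $S\subseteq\mathcal C$ at $w$ if $g(w')\le\max_{g'\in S}g'(w')$ for every $w'$ at which the members of $S$ compare pairwise as they do at $w$. Enlarging $S$ preserves domination. After comparing all pairs in $S$, we may keep one best member of $S$ and discard all other dominated candidates.

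Choose $D=O(m\log n)$ with $2^{D-1}>(2nD+1)^{m+1}$. We claim that in any list of $D$ candidates, some entry is dominated by the others. Order them so that $g_1(w)\le\dots\le g_D(w)$.

For $I\subseteq\{1,\dots,D-1\}$, the function $\sum_{i\in I}(g_{i+1}-g_i)$ has $m+1$ integer coefficients of absolute value at most $nD$. So two different sets $I$ give the same function. Subtracting gives an identity

$$\sum_j\alpha_j(g_{j+1}-g_j)=0,\qquad\alpha_j\in\{-1,0,1\},$$

whose first nonzero coefficient we may take to be $\alpha_i=1$. At every point where $g_{i+1}\le\dots\le g_D$, it implies

$$g_i=g_{i+1}+\sum_{j>i}\alpha_j(g_{j+1}-g_j)\le g_D.$$

This proves the claim. Consequently, in a list of any length, fewer than $D$ entries fail to be dominated by the others.

Fix $w$, and draw $2nD+1$ candidates independently and uniformly. By symmetry, the last one fails to be dominated by the others with probability less than $1/(2n)$. By Markov's inequality, a sample of size $2nD$ leaves at most $|\mathcal C|/n$ candidates undominated with probability at least $1/2$.

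This event depends on $w$ only through the pairwise order of $\mathcal C$, for which there are at most $(2\cdot4^n+1)^m$ possibilities. Hence, with positive probability, the union of $O(nm)$ independent samples works for all $w$ at once. Fix such a union as $S$. It has polynomial size, as required. □

## 4 Applications

### 4.1 Sequential Steps

**Corollary 4.1.** *Allow $n^C$ comparisons per round, where $C$ is any sufficiently large constant. The worst-case number of rounds needed for (OC) is $\Theta(n/\log n)$ over all graphs on $n$ vertices, and $\Theta(\log n)$ over planar graphs. The $L\times L\times h$ lattices with $2\le h\le L$ need $\Omega(\sqrt n/\log n)$ rounds.*

*Proof.* The lower bounds follow from Lemmas 2.1 and 2.2 with Theorems 2.4 and 2.5. The upper bounds are Theorem 3.7 and Theorem 3.6 with $H=K_5$. □

So the $n-1$ consecutive steps of Preissmann and Sebő cannot be replaced by $o(n/\log n)$ batches of polynomially many comparisons, however the batches are chosen.

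### 4.2 Minor-Closed Classes

**Corollary 4.2.** *Let $\mathcal G$ be a minor-closed class that omits some apex graph. The maximum of $N(G)$ over its connected graphs on $n$ vertices is $n^{\Theta(\log n)}$ if $\mathcal G$ contains all planar graphs, and $n^{O(1)}$ otherwise.*

*Proof.* The first case follows from Theorems 2.4 and 3.6 and Lemma 2.1.

In the second case $\mathcal G$ has bounded treewidth (Robertson and Seymour 1986), and we argue as Fernández-Baca and Slutzki (1994) do. Take a rooted binary tree-decomposition of bounded width and depth $O(\log n)$ (Bodlaender 1989), and assign each edge to one bag. For a node $z$ and a partition $\pi$ of its bag, let $F_{z,\pi}(t)$ be the maximum of $w_t(A)-r(A)$ over the sets $A$ of edges assigned at or below $z$ whose components induce $\pi$ on the bag.

Each $F_{z,\pi}$ is a maximum of boundedly many sums, each consisting of an affine function and one such function for each child. For convex piecewise affine functions, the number of pieces of a sum or maximum is at most the total number of pieces of its arguments. So the count grows by a constant factor per level. □

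### 4.3 Potts' Model

In the notation of (OC), the partition function of the $q$-state Potts model is $\sum_Aq^{f_w(A)}$. Its logarithm to base $q$ tends to $\Phi(w)$ as $q\to\infty$. A change of phase is thus a jump in a derivative of the limiting free energy of a finite sample.

A planar sample has at most $n^{O(\log n)}$ such jumps along any line. By Theorem 2.4, $n^{\Omega(\log n)}$ jumps can occur on the square lattice, with two sides wired, arbitrarily near the self-dual weight $1/2$. By Theorem 2.5, adding a second layer allows $2^{\Omega(\sqrt n)}$ jumps.

**Remarks.**

- Suppose the weights depend affinely on $d$ parameters. In the proof of Lemma 2.2, the factor $2p+1$ becomes $(2p+1)^d$. So a planar graph has $n^{O(d\log n)}$ full-dimensional phases. For $d\le\sqrt n$ this is tight up to the constant in the exponent: join $d$ lattices from Theorem 2.4 by edges of weight 0, and give each its own parameter.
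- Every segment lies in a family $sw_0+tw_1$ that is nondecreasing in both parameters. The linear bound for one increasing parameter therefore fails for two.
- The examples need precise weights. If $w_0$ and $w_1$ have common denominator $D$, every slope is a multiple of $1/D$ in $[-m,m]$, so there are at most $2mD+1$ phases.

## 5 Conclusion

Without monotonicity, the bound of $n-1$ changes becomes $n^{\Theta(\log n)}$ for planar graphs and $2^{\Theta(n)}$ for general graphs. The corresponding numbers of rounds are $\Theta(\log n)$ and $\Theta(n/\log n)$. We have not determined the constants in the exponents. Nor do we decide whether $n^{O(\log n)}$ remains valid for apex graphs. There the tree of Theorem 3.1 can be a star over a large grid, so the conclusion of Lemma 3.3 fails.
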